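# A Cyclic Index for Nonlinear Kernel Observers: Almost Sure Recovery of Analytic Fields from Randomly Placed Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the weights of a kernel model evolve linearly, the cyclic index of the transition matrix governs how many sensors are needed. We prove a nonlinear counterpart. The field is real-analytic in space. It evolves invertibly on a compact set under a $C^2$ map with compact injective derivative, and its law is any invariant measure. We define a *neutral cyclic index* $\ell$, which is at most the number of zero Lyapunov exponents. For almost every placement of $\ell+1$ point sensors, the noiseless two-sided record determines the field almost surely. In particular, one sensor suffices when no exponent vanishes, whatever the dimension. One continuously recording sensor also suffices for an ergodic flow whose only zero exponent lies along the flow. The dynamics need not be generic, and the count $\ell+1$ cannot be lowered in general. The key step is that, in any stationary analytic field of finite Kolmogorov–Sinai entropy, the time series at almost every single point carries all of the entropy.

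## 1 Introduction

Monitoring a spatiotemporal process means inferring a whole field from time series taken at a few locations. Kingravi, Maske and Chowdhary [1] studied this problem for kernel models with $M$ linearly evolving weights. They showed that the sensor count is tied to the cyclic index of the transition matrix rather than to $M$. They also observed that complex dynamics can need fewer sensors than simple dynamics.

We prove this principle for nonlinear dynamics, including chaotic dynamics. Sensors are noiseless, fields are analytic in space, and recovery is almost sure with respect to an invariant measure $\mu$. Under assumptions (A1) and (A2) below, we obtain the following.

- Almost every single sensor records the full entropy of the field (Theorem 1).
- Almost every set of $\ell+1$ sensors determines the field from its two-sided record (Theorem 2). Here $\ell$ is the number of random sensors needed to observe the *linearized* dynamics in the directions of zero Lyapunov exponent. If there are no such directions, one sensor is enough.
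- For an ergodic flow whose only neutral direction is the flow direction, one continuous record is enough (Theorem 3).
- For each $\ell$ there is an ergodic model that needs $\ell+1$ sensors (Proposition 4).
- For analytic diffeomorphisms of $\mathbb R^M$, a finite window of readings suffices. If $\mu$ is also absolutely continuous, the optimal sensor count is $\ell$ or $\ell+1$ (Proposition 5).

### 1.1 Related Work

Delay embedding theorems [2, 3] reconstruct a state from one scalar observable, but they perturb the observable within a large space of nonlinear functions. This is also true of the almost sure version of Barański, Gutman and Śpiewak [4], whose notion of recovery is closest to ours, and of the single determining functional of [5]. A point sensor is a linear functional, and its only free parameter is its position. Navarrete and Viswanath [6] fix the observable and perturb the dynamics instead.

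For point values of analytic fields under given dynamics, Friz and Robinson [7] use a number of sensors proportional to the dimension of the attractor. Kukavica and Robinson [8] need only two or four points for particular equations in one space dimension. Tong and Chen [9] note that genericity results do not cover point sensors, and assume a stable form of delay observability. Our conclusion is weaker than that assumption, but it is derived from the dynamics.

The proofs borrow three ideas. Finite-entropy partitions adapted to return times come from Mañé [10] and Ledrappier and Young [11]. Excluding bad parameters by a dimension count follows [3, 4, 7]. Semicontinuity was used to study projections of measures by Hochman and Shmerkin [12]. To our knowledge, Theorems 1–3 are new.

## 2 Preliminaries on Lyapunov Structure and Entropy

Let $\mathcal H$ be a separable real Hilbert space, such as a weight space $\mathbb R^M$ or an RKHS. Let $\Omega\subset\mathbb R^d$ be open and connected. A state $w\in\mathcal H$ represents the field $f_w(x)=\langle w,\psi(x)\rangle$. For sensor locations $\mathcal X=(x_1,\dots,x_N)$, the model is

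$$w_{\tau+1}=F(w_\tau),\qquad y_\tau=Kw_\tau:=\big(f_{w_\tau}(x_1),\dots,f_{w_\tau}(x_N)\big).\tag{1}$$

We call $(y_\tau)_{\tau\in\mathbb Z}$ the *record* of $w_0$. We make two assumptions.

**(A1)** The feature map $\psi:\Omega\to\mathcal H$ is real-analytic, and its values span a dense subspace.

**(A2)** $F$ is $C^2$ near a compact set $\Lambda\subset\mathcal H$ and maps $\Lambda$ bijectively onto itself. For $w\in\Lambda$, the derivative $DF(w)$ is compact and injective. The law $\mu$ of $w_0$ is an $F$-invariant Borel probability measure on $\Lambda$.

Gaussian dictionaries with distinct centers satisfy (A1), as do linearly independent Fourier features. In $\mathbb R^M$, the condition on $DF$ means that it is invertible. We do not assume ergodicity unless we say so.

By [13], $\Lambda$ has finite box dimension. Since $F$ is Lipschitz on $\Lambda$, the entropy of $\mu$ is finite. Taylor's formula and induction give a constant $\Gamma$ such that

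$$\|F^n(w')-F^n(w)-DF^n(w)(w'-w)\|\le\Gamma^n\|w'-w\|^2\qquad(w,w'\in\Lambda,\ n\ge0).\tag{2}$$

The multiplicative ergodic theorem [14] gives, at $\mu$-almost every $w$, a measurable splitting into closed subspaces

$$\mathcal H=E^s(w)\oplus E^c(w)\oplus E^u(w).$$

The derivative $DF(w)$ maps each summand into the corresponding one at $F(w)$. The spaces $E^c$ and $E^u$ are finite-dimensional and are mapped onto their counterparts. Uniformly over unit vectors $v$, the rate $\frac1n\log\|DF^n(w)v\|$ has negative upper limit on $E^s$, limit zero on $E^c$, and positive lower limit on $E^u$. We call $E^c$ the *neutral space* and put $c=\operatorname{ess\,sup}\dim E^c$. This is the number of zero exponents. It is finite because the operators $DF(w)$ form a compact family of compact operators.

For random variables $Y,Z$ on an invertible measure-preserving system of finite entropy, let $h(Y)$ be the Kolmogorov–Sinai entropy of the stationary process generated by $Y$. Put $h(Y|Z)=h(Y,Z)-h(Z)$. We write $H$ for Shannon entropy, and $Y^m$ for the values of $Y$ at times $0,\dots,m-1$. The following facts are standard [15].

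- **(E1)** $h(Y|Z')\le h(Y|Z)+h(Z|Z')$ and $h(Y,Y'|Z)\le h(Y|Z)+h(Y'|Z)$. Replacing $Y$ by a function of $Y$ does not increase $h(Y|Z)$.
- **(E2)** If $\sigma(Y_n)$ increases to $\sigma(Y)$, then $h(Y_n|Z)\to h(Y|Z)$.
- **(E3)** If $H(Y)<\infty$, then $h(Y)=\lim H(Y^m)/m$ and $h(Y|Z)\le H(Y|Z)$.

A *quantizer* for a real variable $Y$ is a partition $q$ of $\mathbb R$ into finitely many intervals whose endpoints are not atoms of the law of $Y$. By (E2), $h(q(Y))$ can be made arbitrarily close to $h(Y)$.

A *self-joining* is an $F\times F$-invariant probability measure whose two marginals are $\mu$. Given a set of sensors, draw $w$ from $\mu$, and then draw $w'$ from the conditional law of the state given the record of $w$. The law of $(w,w')$ is a self-joining, which we call the *posterior joining*. Under it, $w$ and $w'$ have equal records almost surely.

## 3 Discussion of Theoretical Results

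Take $m$ uncoupled copies of a planar horseshoe, so that $M=2m$. At a fixed point where all copies agree, the derivative has cyclic index $m$, and the linear theory asks for $m$ sensors. But no invariant measure of this system has a zero exponent. By Theorem 2, one randomly placed sensor recovers all $m$ copies almost surely, for any given invariant measure.

Two effects combine to produce this. First, a system of finite entropy generates almost all of its information at a finite resolution, and at that resolution nearby sensors record nearly the same thing. Yet nearby sensors together determine the spatial derivatives, and hence the whole field. A typical sensor must therefore already carry all the entropy. It narrows the coarse description of the trajectory to a short list of candidates.

Second, expansion and contraction turn a coarse description over $2n$ steps into an exponentially accurate description of the state. The candidates then form a set of dimension less than one, and a randomly placed sensor separates the true state from such a set. Neutral directions escape this second effect, which is why they cost additional sensors.

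Some form of spatial rigidity is essential. If independent subsystems drive features with disjoint supports, each subsystem needs its own sensor. Analyticity plays the role that shaded observation matrices play in [1].

Our results concern identifiability. They give no convergence rate or noise bound, and a $\mu$-null set of states may remain ambiguous.

## 4 Proofs of Main Theorems

**Definition 1. (Almost Sure Observability)** A placement $\mathcal X$ is *$\mu$-observable* if $w_0$ is almost surely equal to a measurable function of its record. Equivalently, $w=w'$ almost surely under the posterior joining.

**Definition 2. (Neutral Cyclic Index)** A placement $\mathcal X$ *observes the neutral space* if, for $\mu$-almost every $w$, no nonzero $v\in E^c(w)$ satisfies $K\,DF^\tau(w)v=0$ for all $\tau\ge0$. The *neutral cyclic index* $\ell$ is the least $N\ge0$ such that Lebesgue-almost every $\mathcal X\in\Omega^N$ observes the neutral space.

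**Remark 1.** A nonzero analytic function vanishes only on a null set. By induction, evaluation at almost every $r$ points is injective on a given $r$-dimensional space of analytic functions. Fubini's theorem now gives $\ell\le c$. If $F$ is a matrix $A$, the same observation and the Hautus test show that $\ell$ is the largest geometric multiplicity of an eigenvalue of modulus one. This is the cyclic index of $A$ restricted to $E^c$.

We begin with entropy. This step does not use smoothness of the dynamics.

**Theorem 1.** *Let $(f_\tau)_{\tau\in\mathbb Z}$ be a stationary sequence of random real-analytic functions on a connected open set $\Omega\subset\mathbb R^d$, with finite Kolmogorov–Sinai entropy $h_*$. Then $h(f_0(x))=h_*$ for almost every $x\in\Omega$.*

*Proof.* We first show that, for real variables on this system,

$$Y_n\to Y\text{ in probability}\quad\Longrightarrow\quad h(Y|Y_n)\to0.\tag{3}$$

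Since $h(Y)<\infty$, for each $\varepsilon>0$ there is a quantizer $q$ with $h(Y|q(Y))<\varepsilon$. By (E1) and (E3),

$$h(Y|Y_n)\le\varepsilon+H\big(q(Y)\,|\,q(Y_n)\big).$$

The probability that $q(Y_n)\ne q(Y)$ tends to zero, so the last term does too. This proves (3).

Put $Y_x=f_0(x)$ and $g(x)=h(Y_x)$. By (3), as $x'\to x$,

$$0\le h(Y_{x'}|Y_x)=g(x')-g(x)+h(Y_x|Y_{x'})=g(x')-g(x)+o(1).\tag{4}$$

Thus $g$ is lower semicontinuous, hence measurable, hence approximately continuous almost everywhere. Fix a point $x$ of approximate continuity and $\varepsilon>0$. By (4), we have $h(Y_{x'}|Y_x)\le\varepsilon$ for all $x'$ in a set $E$ of Lebesgue density one at $x$.

Fix $\xi\in\mathbb R^d$ and $r\ge1$. Because $E$ has density one, there are $s_n\downarrow0$ and $\xi_n\to\xi$ with $x+js_n\xi_n\in E$ for $j=1,\dots,r$. The finite differences

$$D_n=s_n^{-r}\sum_{j=0}^r(-1)^{r-j}\binom rj Y_{x+js_n\xi_n}$$

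converge pointwise to $\partial_\xi^rf_0(x)$, and (E1) gives $h(D_n|Y_x)\le r\varepsilon$. By (3) and (E1), $h(\partial_\xi^rf_0(x)|Y_x)\le r\varepsilon$. Since $\varepsilon$ is arbitrary, this conditional entropy is zero.

The countably many variables $\partial_\xi^rf_0(x)$, with $r\ge0$ and $\xi$ rational, determine $f_0$ by analyticity. They do so measurably, by the Lusin–Souslin theorem. Hence (E1) and (E2) give $h(f_0|Y_x)=0$. ∎

In model (1), the map $w\mapsto f_w$ is injective, so $h_*$ is the entropy of $\mu$. We say that $x$ has *full entropy* if it satisfies the conclusion of Theorem 1.

For a partition $P$ of $\Lambda$, let $P(w)$ be the atom containing $w$. The *$n$-name* of $w$ is $(P(F^\tau w))_{-n\le\tau<n}$. The next proposition shows that even approximate readings at a location of full entropy leave few possible names.

**Proposition 1.** *Let $x_0$ have full entropy, let $P$ be a countable Borel partition with $H(P)<\infty$, and let $\eta,\varepsilon>0$. There are $\gamma>0$, $m\ge1$ and a Borel set $S\subset\Lambda\times\Lambda$ with the following properties.*

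*(a) Each section $S(w)=\{w':(w,w')\in S\}$ is a countable union of sets, each of which has at most $e^{\eta n}$ distinct $n$-names for all large multiples $n$ of $m$.*

*(b) If $\lambda$ is a self-joining under which $|f_w(x_0)-f_{w'}(x_0)|\le\gamma$ almost surely, then $\lambda(S)\ge1-\varepsilon$.*

*Proof.* Put $\beta=\eta\varepsilon/2$. Choose a quantizer $q$ such that $Q(w)=q(f_w(x_0))$ satisfies $h(Q)>h_*-\beta$. Since $H(P^m|Q^m)/m\to h(P,Q)-h(Q)<\beta$, we can fix $m$ with

$$H(P^m|Q^m)+\log2<\beta m.$$

For atoms $p$ of $P^m$ and $b$ of $Q^m$, put $\pi(p|b)=\frac12\mu(p|b)+\frac12\mu(p)$, taking $\mu(p|b)=0$ if $\mu(b)=0$. Define the nonnegative cost

$$\kappa(w,w')=-\log\pi\big(P^m(w')\,|\,Q^m(w)\big).$$

Let $S_j$ be the set of pairs that satisfy

$$\sum_{i=-n/m}^{n/m-1}\kappa(F^{im}w,F^{im}w')\le\eta n$$

for all multiples $n\ge j$ of $m$. Put $S=\bigcup_jS_j$.

For fixed $w$, the products $\prod_i\pi(p_i|Q^m(F^{im}w))$, summed over all $n$-names $(p_i)$, total at most one. At most $e^{\eta n}$ of them can therefore be as large as $e^{-\eta n}$. This proves (a).

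For (b), let $B$ be the event $Q^m(w)\ne Q^m(w')$. Its probability is at most $m$ times the probability that $f_w(x_0)$ lies within $\gamma$ of an endpoint of $q$. So $\lambda(B)\to0$ as $\gamma\to0$, uniformly in $\lambda$. Moreover,

$$\int\kappa\,d\lambda\le\log2+H(P^m|Q^m)+\int_B-\log\mu(P^m(w'))\,d\lambda.$$

The last integrand is a fixed $\mu$-integrable function of $w'$. Hence $\int\kappa\,d\lambda<\beta m$ once $\gamma$ is small.

By Birkhoff's theorem, the two-sided averages of $\kappa$ under $(F\times F)^m$ converge almost surely to a function $\kappa^*$ with the same integral. A pair with limit $\kappa^*<\eta m/2$ belongs to $S$. Markov's inequality gives $\lambda(\kappa^*\ge\eta m/2)\le\varepsilon$. ∎

We next show that names locate the state, except in neutral directions. For a vector $\delta$ based at $w$, write $\delta^s,\delta^c,\delta^u$ for its components in the splitting at $w$.

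**Proposition 2.** *For $\varepsilon,\theta\in(0,1)$, there are $\chi>0$, a Borel set $G$ with $\mu(G)>1-\varepsilon$, and a countable Borel partition $P$ with $H(P)<\infty$ such that the following holds. If $w\in G$, $n\ge n_0(w)$, and $w'$ has the same $n$-name as $w$, then $\delta=w'-w$ satisfies $\|\delta\|\le\theta$, and*

$$\|\delta\|\le e^{-\chi n}\qquad\text{or}\qquad\|\delta-\delta^c\|\le2\theta\|\delta^c\|.\tag{5}$$

*Proof.* Choose $\chi$ small, and then $C$ and $L$ large with $e^{\chi L}\ge2$, so that the following bounds hold on a set $G_1$ of measure greater than $1-\varepsilon$. The three projections have norm at most $C$. For $k\ge L$ and unit vectors $v$,

$$\|DF^kv\|\le e^{-3\chi k}\text{ on }E^s,\qquad e^{-\chi k}\le\|DF^kv\|\le e^{\chi k}\text{ on }E^c,\qquad\|DF^kv\|\ge e^{3\chi k}\text{ on }E^u.$$

For $w\in G_1$, let $r(w)\ge L$ be the time of the $L$-th return to $G_1$. Kac's lemma gives $\int_{G_1}r\,d\mu\le L$. Choose $b\ge1/\theta$ so large that

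$$(3C/\theta)\,\Gamma^kb^{-k}\le e^{-3\chi k}\qquad(k\ge1).$$

Since $\Lambda$ has finite box dimension, each set $\{w\in G_1:r(w)=k\}$ can be cut into at most $e^{Dk}$ Borel pieces of diameter at most $b^{-k}$, with $D$ independent of $k$. Let $P$ consist of these pieces and one atom for the rest of $\Lambda$. An integer variable with finite mean has finite entropy, and the subdivision adds at most $D\int r\,d\mu$. Thus $H(P)<\infty$.

Consider one return. Let $w\in G_1$ with $r(w)=k$, and let $w'\in P(w)$ with $w'\neq w$. Put

$$a_s=\|\delta^s\|,\qquad a_c=\theta\|\delta^c\|,\qquad a_u=\|\delta^u\|,\qquad a=\max(a_s,a_c,a_u).$$

Use tildes for the same quantities at the pair $(F^kw,F^kw')$, and put $\rho=e^{\chi k}\ge2$. We have $\|\delta\|\le3a/\theta$ and $\|\delta\|\le b^{-k}$. Each component of the error in (2) therefore has norm at most $\rho^{-3}a$. It follows that

$$\tilde a_s\le2\rho^{-3}a,\qquad\rho^{-1}a_c-\rho^{-3}a\le\tilde a_c\le(\rho+\rho^{-3})a,\qquad\tilde a_u\ge\rho^3a_u-\rho^{-3}a.$$

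This has two consequences.

(i) If $a_u=a$, then $\tilde a_u\ge\rho^2a>\max(\tilde a_s,\tilde a_c)$. So $\tilde a_u=\tilde a\ge\rho^2a$.

(ii) If $\tilde a_s=\tilde a$, then $a_s=a$ and $\tilde a\le\rho^{-2}a$. Indeed, (i) excludes $a_u=a$, and $a_c=a$ would give $\tilde a_c\ge3\rho^{-3}a>\tilde a_s$.

Let $G$ consist of the points of $G_1$ whose visits to $G_1$ have a positive limiting frequency in both time directions. By Birkhoff's theorem, $\mu(G)=\mu(G_1)$. For $w\in G$, mark every $L$-th visit, counting from time zero in both directions. For large $n$, both $[3n/4,n]$ and $[-n,-3n/4]$ contain a marked time.

Suppose that $w'\ne w$ has the same $n$-name as $w$. Then $\|\delta\|\le b^{-1}\le\theta$. If $a_u=a$ at time zero, iterate (i) forward through the marked times. If $a_s=a$, iterate (ii) backward. Since $a\le C\operatorname{diam}\Lambda$ at every marked time, both cases give

$$\|\delta\|\le(3C/\theta)(\operatorname{diam}\Lambda)\,e^{-3\chi n/2}\le e^{-\chi n}$$

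for large $n$. In the remaining case $a_c=a$, which gives the second alternative in (5). ∎

The last ingredient turns small dimension into a statement about almost every sensor.

**Proposition 3.** *Let $R\subset\Lambda$ have zero $r$-dimensional Hausdorff measure, and let $U\subset\mathbb R^p$ be open. Let $\Phi:\Lambda\times U\to\mathbb R^r$ and $D_z\Phi$ be continuous, with $\Phi(v,z)$ Lipschitz in $v$, locally uniformly in $z$. Then for almost every $z$, no $v\in R$ satisfies both $\Phi(v,z)=0$ and $\operatorname{rank}D_z\Phi(v,z)=r$.*

*Proof.* Near a point where the rank is $r$, select $r$ coordinates of $z$ with invertible Jacobian. On a small product neighborhood $W\times Z$, with $Z$ a box, $\Phi(v,\cdot)$ is uniformly bi-Lipschitz in those coordinates. So $\{z\in Z:|\Phi(v,z)|\le t\}$ has measure $O(t^r)$, uniformly in $v\in W$.

By the Lipschitz assumption, the zeros produced by a subset of $W$ of diameter $t$ lie in a set of measure $O(t^r)$. The zeros produced by $R\cap W$ therefore form a null set. Countably many such neighborhoods cover the points of rank $r$. ∎

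We can now prove the main result.

**Theorem 2.** *Assume (A1) and (A2). Then almost every placement of $\ell+1$ sensors is $\mu$-observable. In particular, $c+1$ random sensors always suffice, and one suffices if $\mu$ has no zero Lyapunov exponent.*

*Proof.* Fix $\mathcal X\in\Omega^\ell$ that observes the neutral space. If $\ell=0$, this placement is empty. For $x\in\Omega$, let $\lambda_x$ be the posterior joining of the placement $(\mathcal X,x)$. We show that $\lambda_x(w\ne w')=0$ for almost every $x$.

Fix $\varepsilon\in(0,1)$. Choose $L_0$, $C_0$ and a Borel set $G_0$ with $\mu(G_0)>1-\varepsilon$ on which the observability operator $\mathcal O(w)=(K\,DF^\tau(w))_{0\le\tau<L_0}$ of $\mathcal X$ satisfies

$$\|v\|\le C_0\|\mathcal O(w)v\|\qquad(v\in E^c(w)).$$

Suppose that $w\in G_0$ and $w'$ have the same $\mathcal X$-record, that $\|\delta\|\le\theta$, and that the second alternative in (5) holds. By (2), $\|\mathcal O(w)\delta\|=O(\|\delta\|^2)$. Since $\|\delta\|\le3\|\delta^c\|$, we get

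$$\|\delta^c\|\le C_0\big(\|\mathcal O(w)\delta\|+\|\mathcal O(w)\|\,\|\delta-\delta^c\|\big)\le C_1\theta\|\delta^c\|,$$

with $C_1$ independent of $\theta$ and $w$. Fix $\theta\in(0,1)$ with $C_1\theta<1$. Then $\delta^c=0$, and so $\delta=0$.

Take $\chi,G,P$ from Proposition 2. Let $x_0$ have full entropy, and take $S,\gamma$ from Proposition 1 with $\eta=\chi/2$. Define

$$R(w)=\{w'\in S(w)\cap G\cap G_0:\ w'\text{ and }w\text{ have the same }\mathcal X\text{-record}\}.$$

This set does not depend on $x$. By the previous paragraph, two points $v,v'\in R(w)$ with the same $n$-name are within $e^{-\chi n}$ once $n\ge n_0(v)$. So $R(w)$ is a countable union of sets which, for arbitrarily large $n$, are covered by $e^{\chi n/2}$ sets of diameter at most $e^{-\chi n}$. It therefore has zero one-dimensional Hausdorff measure.

If $v\ne w$ and $f_v(x)=f_w(x)$, then by analyticity some derivative $\partial^\alpha(f_v-f_w)$ vanishes at $x$ and has nonzero gradient there. Apply Proposition 3 with $r=1$ to each of these countably many derivatives. It shows that

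$$Z=\{(w,x):f_v(x)=f_w(x)\text{ for some }v\in R(w)\setminus\{w\}\}$$

has a null section for every $w$. The set $Z$ is a projection of a Borel set, so it is measurable for the completed product measure. By Fubini's theorem, for almost every $x$ we have $(w,x)\notin Z$ for $\mu$-almost every $w$.

Take such an $x$ close to $x_0$. Under $\lambda_x$ we have $f_w(x)=f_{w'}(x)$, and hence

$$|f_w(x_0)-f_{w'}(x_0)|\le(\operatorname{diam}\Lambda)\,\|\psi(x)-\psi(x_0)\|\le\gamma.$$

Proposition 1(b) shows that $w'\in R(w)$ with probability at least $1-3\varepsilon$. On this event $w'=w$ almost surely, because $(w,x)\notin Z$.

Thus $\lambda_x(w\ne w')\le3\varepsilon$ for almost every $x$ in a ball around $x_0$. By Theorem 1, countably many such balls cover almost all of $\Omega$. Letting $\varepsilon\to0$ along a sequence proves the claim.

Finally, consider the infimum of $\int\|\Psi(y_{-n},\dots,y_n)-w_0\|^2d\mu$ over all $n$ and all bounded continuous decoders $\Psi$. It is upper semicontinuous in the placement. By martingale convergence, it vanishes exactly at the $\mu$-observable placements. These therefore form a Borel set, and Fubini's theorem completes the proof. ∎

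A nonstationary flow always has a neutral direction, so Theorem 2 asks for at least two sensors. Ergodicity removes the second one.

**Theorem 3.** *Assume (A1) and (A2), with $F=\phi_1$ on $\Lambda$ for a continuous flow $\phi_t$. Suppose that $\phi_t$ is Lipschitz on $\Lambda$, uniformly for bounded $t\ge0$, and that $\partial_t\phi_t(w)=V(\phi_tw)$ with $V:\Lambda\to\mathcal H$ continuous. Let $\mu$ be invariant and ergodic for the flow, and suppose that $E^c(w)$ is the line spanned by $V(w)\ne0$ almost surely. Then for almost every $x$, the record $(f_{\phi_tw}(x))_{t\in\mathbb R}$ determines $w$ almost surely.*

*Proof.* Let $\lambda_x$ be the posterior joining of this record. Fix $\varepsilon$ and a location $x_0$ of full entropy for $F$. Take $\chi,G,P$ from Proposition 2 with $\theta=1/20$, and $S,\gamma$ from Proposition 1 with $\eta=\chi/2$. Put $R(w)=S(w)\cap G$.

We first bound the dimension of $R(w)$. Split it into countably many pieces on which Proposition 1(a) holds, $n_0$ is bounded, and $V/\|V\|$ stays within $1/10$ of a fixed unit vector $u$. By (5), for large $n$ the difference $\delta$ of two points of a piece with the same $n$-name satisfies

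$$\|\delta\|\le e^{-\chi n}\qquad\text{or}\qquad|\langle\delta,u\rangle|\ge\|\delta\|/2.$$

The points of a piece with a given name are therefore covered by $O(e^{\chi n})$ balls of radius $e^{-\chi n}$. There are at most $e^{\chi n/2}$ names, so $R(w)$ has zero two-dimensional Hausdorff measure.

For each multi-index $\alpha$ and all rational $t,t'\ge1$, apply Proposition 3 with $r=2$ and $z=(x,s)\in\Omega\times(-1,1)$ to

$$\Phi(v,z)=\Big((f_{\phi_{t-s}v}-f_{\phi_tw})(x),\ \ \partial^\alpha(f_{\phi_{t'-s}v}-f_{\phi_{t'}w})(x)\Big).$$

As in Theorem 2, for almost every $(x,s)$ and $\mu$-almost every $w$, none of these maps has a zero of rank two with $v\in R(w)$.

Under $\lambda_x$, the law of $(w,\phi_sw')$ is a self-joining. It satisfies the hypothesis of Proposition 1(b) when $(x,s)$ is near $(x_0,0)$. Hence $v=\phi_sw'$ lies in $R(w)$ with probability at least $1-2\varepsilon$. Write

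$$g(x,t)=f_{\phi_tw'}(x)-f_{\phi_tw}(x),\qquad y(t)=f_{\phi_tw'}(x).$$

Almost surely $g(x,\cdot)=0$. On the event above, the minor of $D_z\Phi$ in the variables $(x_j,s)$ must vanish at each zero. So whenever $\partial^\alpha g(x,\cdot)=0$ on $[1,\infty)$, we have

$$\partial_j\partial^\alpha g(x,t')\,\dot y(t)=\partial_jg(x,t)\,\partial^\alpha f_{V(\phi_{t'}w')}(x)\qquad(t,t'\ge1).\tag{6}$$

This statement involves neither $s$, $x_0$ nor $\varepsilon$. By the covering argument of Theorem 2, it holds $\lambda_x$-almost surely for almost every $x$.

For almost every $x$, Fubini's theorem also gives $\sigma^2:=\int f_{V(w)}(x)^2\,d\mu>0$. By ergodicity, the time average of $\dot y^2$ is $\sigma^2$. Taking $\alpha=0$ in (6) therefore gives $\partial_jg(x,\cdot)=a_j\dot y$ on $[1,\infty)$, for a constant $a_j$ depending on the pair.

Multiply this identity by $\dot y(t)=f_{V(\phi_tw')}(x)=f_{V(\phi_tw)}(x)$ and average over $t$. The left side becomes the difference of the time averages of the function $v\mapsto\partial_jf_v(x)f_{V(v)}(x)$ along the orbits of $w'$ and $w$. By ergodicity, this difference is zero. Thus $a_j\sigma^2=0$, and $\partial_jg(x,\cdot)=0$.

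The right side of (6) now vanishes, so induction on $|\alpha|$ gives $\partial^\alpha g(x,1)=0$ for all $\alpha$. By (A1), $\phi_1w'=\phi_1w$, and hence $w'=w$. ∎

**Remark 2.** Ergodicity cannot be dropped from Theorem 3. Let $\mu$ be an equal mixture of two attracting periodic orbits carrying the waves $\cos(x-t)$ and $\cos(2x-t)$. No single sensor tells them apart.

We now show that Theorem 2 is sharp.

**Proposition 4.** *For every $n\ge1$ there is an ergodic model satisfying (A1) and (A2), with $\ell=n-1$, for which no placement of $n-1$ sensors is $\mu$-observable.*

*Proof.* Choose $U_1,\dots,U_k\in O(n)$, with $k\ge2$, that generate a dense subgroup. Let $T$ be an affine planar horseshoe with $k$ branches, and let $i(z)$ be the branch containing $z$. Write $p(g)$ for the orthogonal polar factor of an invertible matrix $g$. In $\mathcal H=\mathbb R^2\times\mathbb R^{n\times n}$, define

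$$F(z,g)=\big(Tz,\ U_{i(z)}(g+p(g))/2\big),\qquad f_{(z,g)}(e,a,b)=e\cdot z+a^Tgb,$$

with sensor parameter $(e,a,b)\in\Omega=\mathbb R^{2+2n}$. Let $\Lambda$ be the product of the horseshoe and $O(n)$. Let $\mu$ be the product of the uniform Bernoulli measure and Haar measure. It is ergodic by the random ergodic theorem [16].

Given $n-1$ sensors, choose a reflection $J$ that fixes $b_1,\dots,b_{n-1}$. The map $(z,g)\mapsto(z,gJ)$ preserves $\mu$ and the record, and it has no fixed point. So the placement is not $\mu$-observable, and Theorem 2 gives $\ell\ge n-1$.

The neutral vectors are $(0,g\Xi)$ with $\Xi$ skew-symmetric, and their readings are $a_j^Tg_\tau\Xi b_j$. Almost surely $(g_\tau)_{\tau\ge0}$ is dense in $O(n)$. For almost every placement of $n-1$ sensors, vanishing readings therefore force $\Xi$ to annihilate $n-1$ independent vectors. A skew-symmetric matrix of rank at most one is zero, so $\ell\le n-1$. ∎

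For analytic dynamics we obtain a finite window, and a lower bound that applies to every placement.

**Proposition 5.** *Assume (A1) and (A2), with $F$ a real-analytic diffeomorphism of $\mathbb R^M$. Let $\mathcal X\in\Omega^N$ be $\mu$-observable. Then finitely many consecutive readings determine the state almost surely. If $\mu$ is absolutely continuous, then $N\ge\ell$.*

*Proof.* Let $\mathbb B\supset\Lambda$ be a closed ball. The ring of functions analytic near $\mathbb B\times\mathbb B$ is Noetherian [17]. So the ideal generated by the components of $K(F^\tau w-F^\tau w')$, $\tau\in\mathbb Z$, is generated by those with $|\tau|\le L$ for some $L$. Equal windows then imply equal records. Hence $Y(w)=(KF^\tau w)_{|\tau|\le L}$ is injective on a set of full $\mu$-measure.

If $\mu$ is absolutely continuous, this set has positive Lebesgue measure. Suppose that the maximal rank of $DY$ were less than $M$. Near almost every point, $Y$ would be a projection in suitable coordinates, and by Fubini's theorem it could not be injective on such a set.

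So some $M\times M$ minor of $DY$ is a nonzero analytic function of $(\mathcal X,w)\in\Omega^N\times\mathbb R^M$. For almost every placement, it is nonzero at $F^Lw$ for $\mu$-almost every $w$. Then $(K\,DF^\tau(w))_{0\le\tau\le2L}$ is injective, which gives $\ell\le N$. ∎

## 5 Evaluation of the Neutral Cyclic Index

The index also has a bound by a multiplicity that does not depend on the kernel. An *invariant subbundle* is a measurable family $S(w)\subset E^c(w)$ with $DF(w)S(w)=S(Fw)$. A *morphism* between such subbundles is a measurable family of linear maps that commutes with $DF$.

**Proposition 6.** *Assume (A1) and (A2), with $\mu$ ergodic. Let $m$ be the largest number of mutually isomorphic nonzero invariant subbundles of $E^c$ whose sum is direct. Then $\ell\le m$.*

*Proof.* By ergodicity, morphisms have constant rank. Kernels and images are therefore invariant subbundles, and Schur's lemma applies. There are finitely many isomorphism classes of minimal subbundles $S$. For each of them, $\operatorname{Hom}(S,E^c)$ has dimension at most $m$ over the division ring $\operatorname{End}(S)$.

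The morphisms whose images are annihilated by a given set of sensors form a subspace. By analyticity and Fubini's theorem, almost every additional sensor lowers its dimension, unless it is already zero. So $m$ random sensors annihilate no minimal subbundle.

The unobservable vectors of Definition 2 form subspaces that $DF$ maps injectively into one another. Their dimension is thus almost surely constant, and they form an invariant subbundle. It contains no minimal subbundle, so it is zero. ∎

We close with an infinite-dimensional application.

**Corollary 1.** *Consider the mean-zero Navier–Stokes equations on the two-dimensional torus, with any positive viscosity and any time-independent analytic force. Let $\mu$ be an invariant probability measure on the global attractor. Let a probe $(x,e)\in\mathbb R^4$ record $e\cdot u(x,t)$.*

1. *Almost every probe, sampled at integer times, carries the full entropy of the time-one map.*
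2. *If $\mu$ has $c$ zero exponents in the Gevrey space below, almost every set of $c+1$ probes determines $u$ almost surely.*
3. *If $\mu$ is ergodic and its only neutral direction is $\partial_tu\ne0$, then almost every single probe, recorded on any nontrivial time interval, determines $u$ almost surely.*

*Proof.* Let $\mathcal H$ be the space of mean-zero divergence-free fields with $\sum_k|k|^4e^{2\sigma|k|}|\hat u_k|^2<\infty$. For small $\sigma>0$, the force and the attractor are bounded in the corresponding space with $2\sigma$ [18]. So the attractor is compact in $\mathcal H$, and the vector field is continuous on it. The probes satisfy (A1).

The nonlinearity is a bounded quadratic map on $\mathcal H$ with the loss of one derivative. Standard semilinear parabolic theory and backward uniqueness [19] therefore give (A2) and the regularity required in Theorem 3. Now apply Theorems 1–3. Solutions on the attractor are analytic in time [18], so one interval determines the whole record. ∎

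Part 1 needs no information about the Lyapunov spectrum. We do not claim to verify the spectral hypothesis of part 3 for any particular turbulent flow.
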